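# On the Identifiability of the Poisson Branching Structural Causal Model with Hidden Confounders and Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts often arise because events of one kind trigger events of another. The Poisson Branching Structural Causal Model (PB-SCM) describes this by binomial thinning and Poisson noise. When all variables are observed, an edge is known to be orientable if its head has a second parent. Under latent confounding, a complete condition is known for local structures on three variables. We give global necessary and sufficient conditions that allow an unknown number of hidden vertices anywhere in the graph. Suppose that no root of the true graph has its path counts dominated by those of another root. Then, at every parameter value, the direction between an observed cause and its effect is identifiable if and only if the effect or one of its ancestors has two parents, observed or hidden. For the same graphs, we determine exactly which ancestral relations and total effects are generically identifiable. When hidden vertices are known to be roots, we obtain a complete generic orientation criterion for all graphs. Each criterion can be checked on the graph in polynomial time.

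## 1 Introduction

In many count data sets, such as web logs, alarm records and case counts, an event can trigger further events. A page view may lead to a click, and a click to an order. The PB-SCM of Qiao et al. [2024] models such data with the thinning operator of Steutel and van Harn [1979]. In practice only some event types are recorded. An unrecorded campaign may trigger both views and orders, and an unrecorded checkout step may lie between a click and an order.

Xiang et al. [2024] analyzed the fully observed PB-SCM through its probability generating function (PGF). Their main theorem (their Theorem 7) states that the direction of $i\to j$ is identifiable if $j$ has another parent. This condition is only sufficient, and it is stated under faithfulness and causal sufficiency. Qiao et al. [2026] added latent confounders and obtained a complete condition for local structures on three variables. A global characterization has been missing, as has a treatment of hidden mediators.

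In this paper, we compare the true model with every PB-SCM that has the same observed distribution, whatever its hidden structure. We use two features of the log-PGF, which is a polynomial. Its set of exponents is closed under removing and attaching branches, and its coefficients in each variable are divisible by the offspring PGF of that variable.

We make three contributions.

1. We characterize the identifiable directions at every parameter value, for all graphs without a redundant root (Theorem 3). We also extend the theorem of Xiang et al. to arbitrary hidden vertices with no condition on the graph.
2. For graphs without a redundant root, we characterize the generically identifiable ancestral relations and total effects (Theorem 4).
3. When hidden vertices are known to be roots, we give a complete generic orientation criterion for every graph and any number of variables (Theorem 5).

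Proposition 3 shows that the condition on roots cannot be dropped from the first characterization.

## 2 Related work

Qiao et al. [2024] oriented edges by comparing numbers of paths through cumulants, and showed that a model on two variables can be reversed. Lemma 2 iterates their reversal, and Theorem 3(d) uses a multivariate form of their comparison. Xiang et al. [2024] derived the closed form of the PGF and related its monomials to paths. Qiao et al. [2026], whose work is closest to ours, organized these monomials into tries under latent confounding. Gao et al. [2026] proved that the fully observed thinning model is identifiable when every nonsink has non-Poisson noise. If no competing model may have hidden vertices, our orientation criterion follows from the results of Xiang et al., the first rule of Meek [1995] and the reversal. Its new content lies in the hidden vertices.

For linear non-Gaussian models with latent variables, effect identification with an unknown graph was studied by Salehkaleybar et al. [2020] and characterized by Tramontano et al. [2024]. Theorem 4 answers the corresponding question for the PB-SCM. Our summary of the hidden structure is a latent projection [Verma and Pearl, 1990, Evans, 2016] with multiplicities. Redundant roots are a path-counting analogue of the redundant latent vertices of Evans. The substitution in Lemma 4 has the form of a mutation of Laurent polynomials [Akhtar et al., 2012].

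## 3 Poisson Branching Structural Causal Model with Hidden Vertices

This section defines the model and collects the known results that we use.

### 3.1 Problem Formulation

Let $\mathcal G$ be a finite directed acyclic graph whose vertices are the observed set $\{1,\dots,d\}$ and some hidden vertices. We write $Pa(v)$, $Ch(v)$, $An(v)$ and $Des(v)$ for parents, children, ancestors and descendants. The last two sets include $v$. A *root* is a vertex without parents. All paths are directed. Hidden vertices without an observed descendant have no effect and are always deleted.

**Definition 1** (PB-SCM). Every vertex $v$, observed or hidden, carries a count
$$X_v=\sum_{u\in Pa(v)}\alpha_{uv}\circ X_u+\epsilon_v,\qquad \epsilon_v\sim \mathrm{Pois}(\mu_v),$$
where $\mu_v>0$, $\alpha_{uv}\in(0,1)$, and $\alpha\circ X$ is a sum of $X$ Bernoulli($\alpha$) variables. All noises and Bernoulli variables are independent. Only $\mathbf X=(X_1,\dots,X_d)$ is observed.

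Xiang et al. also allow $\alpha_{uv}=1$. We allow it in Theorem 3(d), which contains their theorem.

**Definition 2** (Identifiability). A *rival* of a model is any PB-SCM with the same law of $\mathbf X$. Its hidden vertices, edges and parameters are unrestricted. A quantity is *identifiable* if it has the same value in all rivals. For distinct observed $i,j$ with $i\in An(j)$, the *direction from $i$ to $j$* is identifiable if $j$ is an ancestor of $i$ in no rival. A statement holds *generically* if it holds for Lebesgue-almost all parameters on $\mathcal G$.

Primes denote objects of a rival. Faithfulness is not assumed, and rivals need not be generic. The *total effect* $\tau_{ij}$ is the change in $\mathbb E[X_j\mid do(X_i=x)]$ when $x$ increases by one.

**Goal.** Decide which directions, ancestral relations and total effects are determined by the law of $\mathbf X$.

### 3.2 Preliminary

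Let $z_1,\dots,z_d$ be indeterminates, and put $z_h=1$ for hidden $h$. Define recursively
$$T_w=z_w\prod_{c\in Ch(w)}\varphi_{wc},\qquad \varphi_{wc}=1-\alpha_{wc}+\alpha_{wc}T_c,\qquad F=\sum_w\mu_wT_w. \tag{1}$$
Thus $T_w$ is the PGF of the observed counts in the cluster started by one event at $w$.

**Fact 1** (Xiang et al. [2024], Theorems 1 and 2). The PGF of $\mathbf X$ is $G_{\mathbf X}(z)=\exp\{F(z)-F(\mathbf 1)\}$.

Two models are therefore rivals exactly when $F'-F$ is constant. For observed $i$, put $g_i=T_i/z_i$. It involves $z_j$ exactly when $j$ is a proper descendant of $i$, and $\tau_{ij}=\partial_jg_i(\mathbf 1)$.

Factorizations are over $\mathbb C$. A nonconstant polynomial is *non-composite* if it is not of the form $p(Q)$ with $p$ univariate of degree at least two. Every nonconstant polynomial is a polynomial in a non-composite one.

**Fact 2** (classical; see Arzhantsev and Petravchuk [2007], Theorem 1 and Lemma 5). If $Q$ is non-composite, then $Q-\rho$ is irreducible for all but finitely many $\rho\in\mathbb C$. Two algebraically dependent nonconstant polynomials are polynomials in a common polynomial.

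Exponents are row vectors in $\mathbb N^d$, ordered coordinatewise. We write $e_i$ for unit vectors, $x^+$ for the positive part, and $[0,b]=\{x\in\mathbb N^d:x\le b\}$. A polynomial has a *top exponent* if its support has a greatest element. Equivalently, its total degree equals the sum of its partial degrees. Both quantities are additive and the first never exceeds the second. Hence a nonzero product has a top exponent if and only if each factor does, and top exponents add.

## 4 Identifiability of PB-SCM with Hidden Vertices

We begin with an example. We then describe the exponents and the local factors of $F$, and use them to state the criteria.

### 4.1 Motivating Example

Take $1\to2$, with hidden vertices $r,h$ and edges $r\to1$ and $r\to h\to1$. With $g_1=1-\alpha_{12}+\alpha_{12}z_2$,
$$F=\text{const}+a\,z_1g_1+b\,z_1^2g_1^2+\mu_2z_2,\qquad a,b>0.$$
Vertex 2 has one parent, and the highest monomial $z_1^2z_2^2$ is symmetric. So neither the theorem of Xiang et al. nor a comparison of degrees orients the edge.

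Suppose that 1 is not an ancestor of 2 in some rival. Cutting the events of type 1 from a cluster $z_1^2z_2^2$ would leave a cluster $z_2^2$, and this monomial is absent from $F$. Thus 1 causes 2 in every rival. Moreover, $g_1'$ must divide the coefficient $a g_1$ of $z_1$, so the effect is identified as well.

### 4.2 Closed Form of the Support

Let $\Sigma=\operatorname{supp}F\cup\{0\}$. All rivals share this set. Let $\pi(w)\in\mathbb N^d$ count the paths from $w$ to each observed vertex, including the trivial path.

An *exit path* is a path whose only observed vertex is its last one. Let $\sigma(w)$ count the exit paths from $w$ to each observed vertex, so that $\sigma(i)=e_i$ for observed $i$. Define the rows of a $d\times d$ matrix $A$, and a lower set $K$, by
$$A_i=\sum_{c\in Ch(i)}\sigma(c),\qquad K=\bigcup_w\,[0,\sigma(w)].$$
With $\Pi=(I-A)^{-1}$, splitting paths at their observed vertices gives $\pi(w)=\sigma(w)\Pi$.

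**Theorem 1** (Support of the log-PGF). $\Sigma=\{x\in\mathbb N^d:(x-xA)^+\in K\}$.

**Proposition 1** (Graphical implication). Let $x\in\Sigma$, let $k$ be observed, and let $m\in\mathbb N$.

(a) If $x\ge m\pi(k)$, then $x-m\pi(k)\in\Sigma$.

(b) If $x_k<(xA)_k$, then $x+\pi(k)\in\Sigma$.

(c) The top exponent of $T_w$ is $\pi(w)$. Every maximal element of $\Sigma$ equals $\pi(r)$ for a root $r$.

Each rival imposes its own version of these rules on the same set $\Sigma$.

### 4.3 Local Factorization

**Definition 3.** Let $v$ be observed.

- It is a *chain vertex* if no vertex of $An(v)$ has two or more parents.
- It is *covered* if some $r\in An(v)$ has $\pi_v(r)=1$ and $\pi(r)\ge\pi(w)$ for all $w\in An(v)$.

A root $r$ is *redundant* if $\pi(r)\le\pi(\tilde r)$ for another root $\tilde r$. A graph without redundant roots is *irredundant*.

Observed roots are never redundant. Irredundant graphs thus include all fully observed graphs and all graphs with a single root. They also include all graphs in which each hidden root has an observed descendant that no other root reaches.

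A vertex $v$ is a chain vertex exactly when $An(v)$ contains one root and this root has one path to $v$. Chain vertices are covered. The converse holds in an irredundant graph: the vertex $r$ in the definition can be moved up to a root, and any other root in $An(v)$ would be redundant. In any graph, a covered vertex has a Poisson marginal.

Let $C_{v,m}$ be the coefficient of $z_v^m$ in $F$. For $m\ge1$ it is determined by the law of $\mathbf X$, and it is divisible by $g_v$. The next result says that, for an uncovered vertex, no rival can use the remaining factors.

**Theorem 2** (Local factorization). Let $v$ be an observed vertex that is uncovered or a root. Generically, $g_v'$ divides $g_v$ in every rival.

### 4.4 Identifiability

**Causal direction.** The first main result concerns orientation.

**Theorem 3** (Identifiability of causal direction). Let $i\ne j$ be observed, with $i\in An(j)$. The direction from $i$ to $j$ is:

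(a) identifiable at no parameter value, if $j$ is a chain vertex;

(b) identifiable at every parameter value, if $j$ is not a chain vertex and no root in $An(j)$ is redundant;

(c) generically identifiable, if $j$ is uncovered;

(d) identifiable at every parameter value, if $i\to j\leftarrow k$ for an observed $k\neq i$. Here coefficients equal to 1 may be allowed in the model and its rivals.

In particular, **in an irredundant graph the direction is identifiable if and only if some vertex of $An(j)$ has at least two parents.**

That vertex may be arbitrarily far from $j$, and it and all its parents may be hidden. Parts (a), (c) and (d) hold in every graph.

**Ancestral relation and total effect.** A direction that cannot be reversed may still be explained away by confounding. The following definition captures when this happens.

**Definition 4.** A vector $b\in\mathbb N^d$ is *absorbable at $i$* if $s-e_i+b\in K$ for all $s\in K$ with $s_i\ge1$. The *gate* $\bar c$ of a vertex $c$ is the last vertex that lies on every exit path from $c$.

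Absorbability means that whenever a vertex can produce an event at $i$ along exit paths, some vertex can produce the same events with that one replaced by $b$. An observed vertex is its own gate.

**Theorem 4** (Identifiability of ancestral relations and effects). Let $i\ne j$ be observed, and let $i$ be uncovered or a root.

(a) If $j\notin Des(i)$, then generically the same holds in every rival, so $\tau_{ij}=0$ is identifiable.

(b) If $i$ has an observed proper ancestor, then $g_i$ is generically identifiable. So are $\tau_{ij}$ and the law of $\mathbf X$ under $do(X_i=x)$ for every $x$.

(c) Suppose that $i$ has no observed proper ancestor and $j\in Des(i)$. Put $D=Ch(i)\cap An(j)$. Then:

- the relation $i\in An(j)$ is generically identifiable if and only if $\sum_{c\in D}\sigma(c)$ is not absorbable at $i$;
- the effect $\tau_{ij}$ is generically identifiable if and only if no $\sigma(\bar c)$ with $c\in D$ is absorbable at $i$.

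If $i$ is a chain vertex, these statements apply after reversing the path $An(i)$, which makes $i$ a root. **The theorem therefore decides every ordered pair in every irredundant graph.**

At a root, every $\sigma(\bar c)$ is absorbable. Hence the effect of a chain vertex $i$ on $j$ is generically identifiable exactly when $i$ and $j$ have no common ancestor.

**Hidden confounders only.** Call a PB-SCM a *confounder model* if all its hidden vertices are roots. Two observed vertices are *spouses* if they share a hidden parent. Let $\delta(v)$ be the number of observed parents of $v$ plus the number of its spouses. In this class no irredundancy is needed.

**Theorem 5** (Identifiability under latent confounding). Restrict the model and its rivals to confounder models. Let $i\ne j$ be observed, with $i\in An(j)$. The direction from $i$ to $j$ is generically identifiable if and only if some observed $u\in An(j)$ has $\delta(u)\ge2$ or has a child that is also its spouse. Otherwise it is identifiable at no parameter value.

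### 4.5 Orienting a Causal Pair from the Probability Generating Function

The proof of Theorem 3 gives a rule that uses only $\Sigma$. Write
$$\Sigma_{u|v}=\{x\in\Sigma:x_u\ge1,\ x_v=0\}.$$
Call this set *simple* if it has a greatest element $y$ and $y_u=1$. Call $u,v$ *tied* if $x_u=x_v$ for every maximal $x\in\Sigma$.

**Algorithm 1.** The input is $\Sigma$ and an observed pair $u,v$, one of which is an ancestor of the other.

1. If some maximal $x$ has $x_u\ne x_v$, return the vertex with the larger coordinate as the effect.
2. Otherwise, if exactly one maximal $x$ has $x_u\ge1$, and it has $x_u=1$, return "not identifiable".
3. Otherwise, return $u$ as the effect if $\Sigma_{u|v}$ is simple, and $v$ if it is not.

**Proposition 2.** If $\mathcal G$ is irredundant, Algorithm 1 is correct at every parameter value.

**Complexity Analysis.** The set $\Sigma$ can be large, but the graphical criteria do not require listing it. On a graph with $n$ vertices, dynamic programming computes $\pi$ and $\sigma$, whose entries have at most $n$ bits. Gates are found by vertex deletion and reachability. A vector $b$ is absorbable at $i$ exactly when each $w$ with $\sigma_i(w)\ge1$ satisfies $\sigma(w)-e_i+b\le\sigma(\tilde w)$ for some $\tilde w$. All criteria in Theorems 3–5 thus take polynomial time.

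## 5 Case Study

Table 1 applies Theorems 3 and 4 to several irredundant graphs.

*Table 1: Identifiability against all rivals. Letters denote hidden vertices. The last two columns are generic statements.*

| Graph | Pair | Direction | Ancestry | Effect |
|---|---|---|---|---|
| $1\to3\leftarrow2$, $3\to4$ | $(1,3)$ | yes | no | no |
| the same graph | $(3,4)$ | yes | yes | yes |
| $1\to2$, $h\to\{1,2\}$ | $(1,2)$ | yes | yes | no |
| $1\to2\to3$, $h\to\{2,3\}$ | $(2,3)$ | yes | yes | yes |
| $1\to2\to3$, $h\to\{1,3\}$ | $(1,2)$ | no | no | no |
| $1\to2$, $h\to\{1,3\}$, $k\to\{1,4\}$ | $(1,2)$ | yes | yes | yes |
| the previous graph with $l\to\{2,3,4\}$ | $(1,2)$ | yes | no | no |

With a redundant root, the graph alone may not decide identifiability, even after a null set of parameters is discarded.

**Proposition 3.** Consider $1\to\{2,3\}$ and $h\to\{2,3\}$, with $h$ hidden. Put
$$\Delta=\alpha_{13}\mu_2+\mu_h\alpha_{h2}(\alpha_{13}-\alpha_{h3}).$$
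The direction from 1 to 2 is identifiable if $\Delta<0$ and is not identifiable if $\Delta>0$. Both cases are nonempty open sets of parameters.

## 6 Conclusion

The exponents and local factors of the log-PGF determine what a PB-SCM reveals when some event types are hidden. For irredundant graphs, they give necessary and sufficient conditions for directions, ancestral relations and total effects. For confounder models, they give a necessary and sufficient generic condition for directions in all graphs.

Against unrestricted rivals, we have not classified the vertices that are covered but are not chain vertices. Such vertices have Poisson marginals and occur only below a redundant root. By Proposition 3, the answer there can depend on inequalities among the parameters. Our results concern the population distribution, and we make no finite-sample claims.

## References

M. Akhtar, T. Coates, S. Galkin, and A. M. Kasprzyk. Minkowski polynomials and mutations. *SIGMA*, 8:094, 2012.

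I. V. Arzhantsev and A. P. Petravchuk. Closed and irreducible polynomials in several variables. arXiv:math/0608157, 2007.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

P. Gao, M. Cai, and H. Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

J. Qiao, Y. Xiang, Z. Chen, R. Cai, and Z. Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. In *AAAI*, 2024.

J. Qiao, Z. Zeng, R. Cai, Z. Chen, and Z. Hao. On the identifiability of Poisson branching structural causal model under latent confounding. In *ICML*, 2026.

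S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21, 2020.

F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. *Annals of Probability*, 7:893–899, 1979.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. In *ICML*, 2024.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

Y. Xiang, J. Qiao, Z. Liang, Z. Zeng, R. Cai, and Z. Hao. On the identifiability of Poisson branching structural causal model using probability generating function. In *NeurIPS*, 2024.

# Appendix

## A Proof of the Support Formula and the Local Factorization

**Notation.** In new indeterminates $t_1,\dots,t_d$, define, for observed $i$ and hidden $h$,
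$$S_i=t_i,\qquad S_h=\prod_{c\in Ch(h)}(1-\alpha_{hc}+\alpha_{hc}S_c),\qquad f_i=\prod_{c\in Ch(i)}(1-\alpha_{ic}+\alpha_{ic}S_c).$$
Put $N=\sum_w\mu_wS_w$ and $T=(T_1,\dots,T_d)$. By (1),
$$T_w=S_w(T),\qquad T_i=z_if_i(T),\qquad F=N(T). \tag{2}$$
Since every coefficient $\alpha$ lies in $(0,1)$, induction gives $\operatorname{supp}S_h=[0,\sigma(h)]$ and $\operatorname{supp}f_i=[0,A_i]$. It follows that $\operatorname{supp}N\cup\{0\}=K$.

The exceptional parameter sets below are semialgebraic, because all degrees are bounded. We show that they are null by fixing all but one or two parameters and applying Fubini's theorem.

### A.1 Proof of Theorem 1

Consider the branching process in which an individual of type $i$ has offspring PGF $f_i$. Started from $s\in\mathbb N^d$, its total population has PGF $\prod_iT_i^{s_i}$. We claim that its possible values are exactly the $x$ with
$$s\le x\le s+xA.$$
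These inequalities are necessary because $\operatorname{supp}f_i=[0,A_i]$. If they hold, write $x-s=\sum_io_i$ with $o_i\in[0,x_iA_i]$. Process the types in topological order. With positive probability, the $x_i$ individuals of each type $i$ have total offspring $o_i$, and then the total population is $x$.

All coefficients in (2) are nonnegative. So $x\in\Sigma$ exactly when some $s\in K$ satisfies $x-xA\le s\le x$. Since $K$ is a lower set and $(x-xA)^+\le x$, this is equivalent to $(x-xA)^+\in K$. ∎

### A.2 Proof of Proposition 1

We have $\pi(k)(I-A)=e_k$. Subtracting $m\pi(k)$ from $x$ therefore cannot increase $(x-xA)^+$. Adding $\pi(k)$ leaves $(x-xA)^+$ unchanged when $(x-xA)_k\le-1$. Theorem 1 gives (a) and (b).

Induction in (1) shows that $T_w$ has top exponent $\pi(w)$. Every $w$ has a root ancestor $r$, and $\pi(w)\le\pi(r)\in\Sigma$. This proves (c), also when coefficients equal to 1 are allowed. ∎

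### A.3 Proof of Theorem 2

Stopping recursion (1) at an observed vertex $v$ gives $F=\sum_mB_{v,m}T_v^m$, where the polynomials $B_{v,m}$ are free of $z_v$. Hence $C_{v,m}=B_{v,m}g_v^m$. The same holds in any rival. Writing $R_v=B_{v,1}$, we obtain
$$C_{v,1}=g_vR_v,\qquad g_v'\mid C_{v,m}\quad(m\ge1). \tag{3}$$

**Lemma 1.** Generically, the following holds for every observed $v$ and every rival. If $g_v'$ and $R_v$ have a nonconstant common factor, then $F$ has degree one in $z_v$, and the irreducible factors of $R_v$ have the form $Q-\rho$ for a single polynomial $Q$.

*Proof.* Fix all parameters except $\mu_v$. Then $R_v=\mu_v+P$, where $P$ and the $C_{v,m}$ with $m\ge2$ are fixed. We may assume that $P$ is nonconstant.

Different values of $\mu_v$ give coprime polynomials $R_v$. So only finitely many of them share a factor with a nonzero $C_{v,m}$, $m\ge2$. For all other values, (3) gives the first claim.

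Write $P=p(Q)$ with $Q$ non-composite. For all but finitely many $\mu_v$, the zeros of $p+\mu_v$ avoid the exceptional set in Fact 2. This gives the second claim. ∎

Now take generic parameters and suppose that $g_v'\nmid g_v$. By (3), $g_v'$ shares a factor with $R_v$. For a root this is impossible, because $R_v=\mu_v$.

Otherwise, apply Lemma 1. The common factor $Q-\rho$ divides $g_v'$, so it has a top exponent. Since $Q$ is nonconstant, every $Q-\tilde\rho$ has one too. Hence so do $R_v$ and
$$g_vR_v=\partial_vF=\sum_{w\in An(v)}\mu_w\,\partial_vT_w.$$
The summands have nonnegative coefficients and top exponents $\pi(w)-e_v$. One of these exponents must therefore dominate all the others. As $F$ has degree one in $z_v$, this says that $v$ is covered, a contradiction. ∎

## B Proof of Identifiability

### B.1 Construction of Rivals

**Lemma 2** (Reversal). If $v$ is a chain vertex, every model on $\mathcal G$ has a rival on the graph obtained by reversing the path $An(v)$. The same quantities are generically identifiable on the two graphs.

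*Proof.* Let $r$ be a root and the only parent of $c$. Put $\alpha=\alpha_{rc}$ and $a=T_r/\varphi_{rc}$. Reverse the edge and set
$$\mu_r'=(1-\alpha)\mu_r,\qquad \mu_c'=\mu_c+\alpha\mu_r,\qquad \alpha'=\alpha\mu_r/\mu_c'.$$
No other vertex is an ancestor of $r$ or $c$, so only $T_r$ and $T_c$ change. The identity
$$\mu_r\,a(1-\alpha+\alpha T_c)+\mu_cT_c=\mu_r'\,a+\mu_c'\,T_c(1-\alpha'+\alpha'a)$$
shows that $F$ is unchanged. Now $c$ is a root, and we repeat along the path.

Each step is a diffeomorphism of parameter spaces. Deleting hidden vertices that are left without observed descendants is a coordinate projection. Under either kind of map, a measurable set is null exactly when its preimage is. ∎

**Lemma 3** (Realization). Take any model and a finite lower set $K^\circ\supseteq K$. Let $N^\circ$ be a real polynomial supported in $K^\circ$, with a positive coefficient at each nonzero element of $K^\circ$. By changing rates and adding hidden vertices without observed ancestors, we obtain a model with the same $f_1,\dots,f_d$ and with $N=N^\circ+\text{const}$.

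*Proof.* Let $\mathcal U$ be the space of real polynomials that are supported in $K^\circ$ and vanish at $\mathbf 1$. For $s\in K^\circ\setminus\{0\}$, put
$$U_s=\prod_k(1-\beta^2+\beta^2t_k)^{s_k}-1\in\mathcal U.$$
At $\beta=1$ these form a basis in which $N^\circ-N^\circ(\mathbf 1)$ has positive coordinates. By continuity, the same holds for some $\beta\in(0,1)$.

For each $s$, add a hidden root. Join it to each $k$ by $s_k$ paths of length two through new hidden relay vertices, with coefficient $\beta$ on all new edges. The polynomial $S$ of this root is $U_s+1$.

Give every old vertex and every relay the rate $\eta>0$. Their contribution $\eta\sum_w(S_w-1)$ lies in $\mathcal U$. For small $\eta$, subtracting it from $N^\circ-N^\circ(\mathbf 1)$ leaves positive coordinates in the basis $(U_s)$. Use these coordinates as the rates of the new roots. ∎

**Lemma 4** (Absorption). Suppose that $i$ is observed and has no observed proper ancestor. Let $D\subseteq Ch(i)$, and let $b=\sum_{c\in D}\sigma(c)$ be absorbable at $i$. Then some rival has $g_i'=g_i/\prod_{c\in D}\varphi_{ic}$.

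*Proof.* Put $E=\prod_{c\in D}(1-\alpha_{ic}+\alpha_{ic}S_c)$. Its support is $[0,b]$, and $b_i=0$.

Delete the edges from $i$ to $D$, and call the new observed polynomials $T^\circ$. The set $K$ is unchanged. No $f_k$ involves $t_i$, so $T_k^\circ=T_k$ for $k\ne i$, and $T_i=T_i^\circ E(T^\circ)$. Let $N^\circ$ be obtained from $N$ by substituting $t_iE$ for $t_i$. Then $F=N^\circ(T^\circ)$, and
$$K^\circ:=\operatorname{supp}N^\circ\cup\{0\}=\{s+y:s\in K,\ 0\le y\le s_ib\}\supseteq K.$$

By Lemma 3, it suffices to show that $K^\circ$ is a lower set. A positive coordinate $k\ne i$ of $s+y$ can be lowered in $s$ or in $y$. If $s_i\ge1$, put $\tilde y=\min(y,b)$ and write
$$s+y-e_i=(s-e_i+\tilde y)+(y-\tilde y).$$
The first term is in $K$ by absorbability and has $i$-th coordinate $s_i-1$. The second lies in $[0,(s_i-1)b]$. So the sum is in $K^\circ$. ∎

### B.2 Proof of Theorem 3 and Proposition 2

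**Lemma 5.** Let $i\ne j$ be tied observed vertices with $i\in An(j)$. If no root in $An(j)$ is redundant, then $\Sigma_{j|i}$ is simple.

*Proof.* Let $r\in An(j)$ be a root. It is not redundant, so $\pi(r)$ is maximal in $\Sigma$, and $\pi_j(r)=\pi_i(r)$. Exactly $\pi_i(r)\pi_j(i)$ paths from $r$ to $j$ pass through $i$. Hence there is a unique path $P$ from $i$ to $j$, and every path from a root to $j$ contains $i$.

Let $c$ follow $i$ on $P$, and let $w\in An(j)$ lie outside $P\setminus\{i\}$. Any path from $w$ to $j$ extends backward to a root, and the extended path contains $i$. If $i$ came strictly before $w$, then $w$ would lie on $P\setminus\{i\}$. So every path from $w$ to $j$ contains $i$, and every monomial of $T_w$ that contains $z_j$ also contains $z_i$.

Each element of $\Sigma_{j|i}$ is therefore an exponent of some $T_w$ with $w\in P\setminus\{i\}$, and is at most $\pi(c)$. Finally, $\pi(c)\in\Sigma_{j|i}$ and $\pi_j(c)=1$. ∎

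**Lemma 6.** In any model, let $u\ne v$ be tied observed vertices with $u\in An(v)$. If $\Sigma_{u|v}$ is simple, then exactly one maximal $x\in\Sigma$ has $x_u\ge1$, and it has $x_u=1$.

*Proof.* Let $y$ be the greatest element of $\Sigma_{u|v}$. On a path from $u$ to $v$, let $k$ be the first observed vertex with $y_k=0$. The preceding observed vertex shows that $(yA)_k\ge1$. By Proposition 1(b), $x^*=y+\pi(k)\in\Sigma$.

Let $x$ be maximal with $x_u\ge1$. Then $x=\pi(r)$ for a root $r$, and counting the paths through $v$ gives $x\ge x_v\pi(v)$. By Proposition 1(a), $x-x_v\pi(v)\in\Sigma$. Its $u$-coordinate is $x_u$ and its $v$-coordinate is zero, so it is at most $y$. Thus $x_v=x_u=1$ and
$$x\le y+\pi(v)\le y+\pi(k)=x^*.$$
Maximality gives $x=x^*$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 2 with $v=j$.

For (b), suppose that $j\in An'(i)$ in some rival. By Proposition 1(c), a maximal $x\in\Sigma$ is a vector of path counts in both graphs. The true graph gives $x_j\ge x_i$, and the rival gives $x_i\ge x_j$. So $i,j$ are tied, and Lemma 5 shows that $\Sigma_{j|i}$ is simple.

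Apply Lemma 6 in the rival with $(u,v)=(j,i)$. Exactly one maximal $x$ has $x_j\ge1$, and it has $x_j=1$. The roots in $An(j)$ are not redundant, so they give distinct maximal elements with positive $j$-coordinate. There is thus one such root, with one path to $j$. This makes $j$ a chain vertex, a contradiction.

For (c), Theorem 2 gives $g_j'\mid g_j$, so $g_j'$ is free of $z_i$.

For (d), take a maximal $x\ge\pi(k)$. Proposition 1(c) gives $x_j\ge x_i+x_k>x_i$, whereas a rival with $j\in An'(i)$ would give $x_i\ge x_j$. This argument allows coefficients equal to 1. ∎

*Proof of Proposition 2.* Let $i$ be the cause and $j$ the effect. Step 1 is correct because every maximal $x$ has $x_j\ge x_i$.

In an irredundant graph, $r\mapsto\pi(r)$ is a bijection from the roots to the maximal elements. So Step 2 applies exactly when $j$ is a chain vertex, and it is correct by Theorem 3(a).

In Step 3 the pair is tied, so $\Sigma_{j|i}$ is simple by Lemma 5. If $\Sigma_{i|j}$ were also simple, Lemma 6 in the true model would show that Step 2 applied. ∎

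### B.3 Proof of Theorem 4

We first factor $g_i$. All exit paths from $c$ pass through $\bar c$, so $S_c=p_c(S_{\bar c})$ and $T_c=p_c(T_{\bar c})$ for a univariate polynomial $p_c$. It is computed from $p_{\bar c}(y)=y$ by
$$p_w=\prod_{k\in Ch(w)}(1-\alpha_{wk}+\alpha_{wk}p_k), \tag{4}$$
where $w$ runs over the vertices that precede $\bar c$ on these exit paths. With $n_c=\deg p_c$, we have $\sigma(c)=n_c\sigma(\bar c)$.

A gate is its own gate. A hidden gate has two children with different gates, since a gate common to all its children would lie on all its exit paths.

**Lemma 7.** Generically, $T_w$ is non-composite for every gate $w$, and every $\varphi_{wc}$ is a constant times a product of $n_c$ distinct irreducible polynomials $T_{\bar c}-\rho$.

*Proof.* *Step 1: factors.* Put $\gamma_{wc}=1-1/\alpha_{wc}$, so that
$$\varphi_{wc}=\alpha_{wc}\big(p_c(T_{\bar c})-\gamma_{wc}\big).$$
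Neither $p_c$ nor $T_{\bar c}$ depends on $\alpha_{wc}$. Suppose that $T_{\bar c}$ is non-composite. For all but finitely many $\alpha_{wc}$, the zeros of $p_c-\gamma_{wc}$ are simple and avoid the exceptional set in Fact 2. This gives the stated factorization. After finitely many more values are excluded, $\varphi_{wc}$ is coprime to the other $\varphi_{wk}$.

*Step 2: independence.* Let $u\ne v$ be gates whose polynomials are generically non-composite. We claim that $T_u,T_v$ are generically algebraically independent. By Fact 2, dependence would make each an affine function of the other. We may assume that $u\notin Des(v)$.

If $u$ is observed, then $z_u$ occurs in $T_u$ but not in $T_v$, which rules this out. If $u$ is hidden, write $T_u=(1-\alpha+\alpha T_k)E$, where $\alpha=\alpha_{uk}$ and $E$ is nonconstant. None of $T_k,E,T_v$ depends on $\alpha$. If $T_u\in\operatorname{span}(1,T_v)$ for two values of $\alpha$, then both $E$ and $T_kE$ lie in this span. This is impossible, because they are nonconstant and have different degrees.

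*Step 3: induction.* We prove non-compositeness in reverse topological order. If $w$ is observed, $T_w$ has degree one in $z_w$ and is non-composite.

Let $w$ be a hidden gate. By Step 1, $T_w$ is generically squarefree. The components of its zero set are the hypersurfaces $\{T_{\bar c}=\rho\}$ with $c\in Ch(w)$ and $p_c(\rho)=\gamma_{wc}$.

Take children $c,k$ with $\bar c\ne\bar k$. By Step 2, the map $(T_{\bar c},T_{\bar k}):\mathbb C^d\to\mathbb C^2$ has Zariski-dense image. The image is constructible by Chevalley's theorem, so its complement lies in a curve. The image of that curve under $(p_c,p_k)$ lies in a curve that does not depend on $\alpha_{wc}$ or $\alpha_{wk}$. Generically $(\gamma_{wc},\gamma_{wk})$ avoids it. Then every component belonging to $c$ meets every component belonging to $k$.

At least two gates occur among the children, so the zero set of $T_w$ is connected. If $T_w=p(Q)$, then $Q$ maps this set onto the finite set of zeros of $p$. Hence $p$ has a single zero, and squarefreeness gives $\deg p=1$. ∎

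**The constraint on rivals.** Fix generic parameters and a rival. Theorem 2 gives $g_i=q\,g_i'$ for a polynomial $q$ with $q(\mathbf 1)=1$. This proves (a).

By Lemma 7, $q$ is a constant times a product that contains $m_c\le n_c$ of the factors of each $\varphi_{ic}$. Put
$$b=\sum_{c\in Ch(i)}m_c\,\sigma(\bar c).$$
Then $b_i=0$ and $q$ has top exponent $b\Pi$. Hence $\pi'(i)=(e_i-b)\Pi\le\pi(i)$.

Let $s\in K$ satisfy $s\Pi\ge\pi(i)$. Theorem 1 gives $s\Pi\in\Sigma$. Proposition 1(a), applied in the rival, gives
$$s\Pi-\pi'(i)=(s-e_i+b)\Pi\in\Sigma.$$
Theorem 1, applied in the true model, now yields
$$s\in K,\quad s\Pi\ge\pi(i)\quad\Longrightarrow\quad(s-e_i+b)^+\in K. \tag{5}$$

**Part (b).** Let $u$ be an observed proper ancestor of $i$. Among the $s\in K$ with $s_u\ge1$ and $s_i=0$, which include $e_u$, choose one with the largest coordinate sum. Since $s\Pi\ge\pi(u)\ge\pi(i)$, (5) gives $s+b\in K$. The choice of $s$ forces $b=0$. So $q=1$ and $g_i'=g_i$.

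The intervention $do(X_i=x)$ replaces $T_i$ by 1 in (1) and adds $x$ events of type $i$. For $z\in(0,1]^d$, the PGF of the other observed counts is then
$$g_i(z)^x\,G_{\mathbf X}(z)\big|_{z_i=1/g_i(z)},$$
which is defined because $G_{\mathbf X}$ is entire. This expression is the same in every rival.

**Part (c), if part.** By (5), $b$ is absorbable at $i$, and so is every vector in $[0,b]$. The factors of $g_i$ that involve $z_j$ are exactly those belonging to $D$.

If $i\notin An'(j)$, then $q$ contains all of them. So $b\ge\sum_{c\in D}\sigma(c)$, and this sum is absorbable.

If $\tau'_{ij}\ne\tau_{ij}$, then $q$ involves $z_j$. So $b\ge\sigma(\bar c)$ for some $c\in D$, and this vector is absorbable.

**Part (c), only if part.** If $\sum_{c\in D}\sigma(c)$ is absorbable, Lemma 4 gives a rival with $i\notin An'(j)$ at every parameter value.

Suppose next that $\sigma(\bar c)$ is absorbable for some $c\in D$. We claim that $1-\alpha_{ic}+\alpha_{ic}p_c$ has only simple real zeros on a nonempty open set of parameters. If $p_k$ has only simple real zeros, so does $1-\alpha+\alpha p_k$ for $\alpha$ near 1. Different values of $\alpha$ give disjoint sets of zeros. Working upward from $\bar c$, we can therefore choose the factors in (4) to have simple, real and pairwise disjoint zeros, and then choose $\alpha_{ic}$ near 1. The property is open, which proves the claim.

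These zeros are negative, because the polynomial has positive coefficients. Thus
$$1-\alpha_{ic}+\alpha_{ic}S_c=\prod_{l=1}^{n_c}(1-\beta_l+\beta_lS_{\bar c}),\qquad \beta_l\in(0,1).$$
Replace the edge $i\to c$ by paths $i\to h_l\to\bar c$ through new hidden vertices, with coefficient $\sqrt{\beta_l}$ on both edges. The polynomials $f_k$ and the set $K$ are unchanged, and Lemma 3 restores $N$ up to a constant. Now apply Lemma 4 to the single child $h_1$, which has $\sigma(h_1)=\sigma(\bar c)$. The resulting rival satisfies
$$\tau'_{ij}=\tau_{ij}-\beta_1\,\partial_jT_{\bar c}(\mathbf 1)<\tau_{ij}.$$
So $\tau_{ij}$ is not generically identifiable.

The statement about chain vertices follows from Lemma 2. ∎

### B.4 Proof of Theorem 5

In a confounder model, $N$ has degree one in each variable. Let $\lambda_v>0$ be its coefficient of $t_v$, and let $\lambda_{kv}$ be its coefficient of $t_kt_v$. The latter is positive exactly for spouses. The *$k$-axis* means that all variables except $z_k$ are set to zero. We use two observations.

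(i) Each $\varphi_{vc}=(1-\alpha_{vc})+\alpha_{vc}z_cg_c$ is irreducible, since it has degree one in $z_c$ and its part free of $z_c$ is a nonzero constant. It is nonconstant on the $c$-axis and on no other axis. In particular, $g_v$ has degree at most one on each axis. The same holds in rivals.

(ii) $R_v$ is nonconstant on the $k$-axis exactly when $k$ is a parent or a spouse of $v$. To see this, set $z_l=0$ for $l\notin\{k,v\}$. Then $T_k=az_k(1-\alpha_{kv}+\alpha_{kv}T_v)$ with $a>0$, where $\alpha_{kv}=0$ if the edge is absent. By (2), on this axis
$$R_v=\lambda_v+az_k\big(\lambda_k\alpha_{kv}+\lambda_{kv}(1-\alpha_{kv})\big).$$

**If part.** Take generic parameters and a rival with $j\in An'(i)$. We show that the graphical condition fails. Call $v$ *exposed* if $g_v'$ and $R_v$ have a nonconstant common factor. By (3), $j$ is exposed, since $g_j'$ involves $z_i$ and $g_j$ does not.

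Let $v$ be exposed. By (i), some $\varphi'_{vc}$ divides $R_v$. By Lemma 1 and (i), $R_v$ is nonconstant on the $c$-axis and on no other. By (ii), $c$ is the only observed parent or spouse of $v$. It is not both, because $F$ has degree one in $z_v$. Hence $\delta(v)=1$.

Suppose that $c$ is a parent of $v$. Then $F$ also has degree one in $z_c$, so $F=F|_{z_c=0}+R_cT_c$. Here $R_c$ is free of $z_v$, because $T_c$ already involves $z_v$. Since $\delta(v)=1$, the part of $F|_{z_c=0}$ that involves $z_v$ is $\lambda_vT_v$. Therefore
$$R_v=\lambda_v+\alpha_{cv}\,z_c\,R_c\,g_c/\varphi_{cv}.$$
This polynomial is irreducible by the argument in (i), so it is proportional to $\varphi'_{vc}$. Comparing coefficients of $z_c$ gives
$$g_c'\ \propto\ R_c\,g_c/\varphi_{cv}. \tag{6}$$
By (ii), either $\delta(c)=0$ or $c$ is exposed.

By induction, the observed ancestors of $j$ form a path $u_0\to\dots\to u_n=j$ with $n\ge1$ and all $\delta(u_m)\le1$. Only $u_0$ can have a spouse $k$, and $k\neq u_1$. If $k$ were a child of $u_0$, both $R_{u_0}$ and $\varphi_{u_0k}$ would be nonconstant on the $k$-axis. By (6) with $(c,v)=(u_0,u_1)$, the polynomial $g'_{u_0}$ would have degree at least two there, contrary to (i).

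**Only if part.** If the condition fails, the observed ancestors of $j$ form a path $u_0\to\dots\to u_n=j$. Only $u_0$ can have a spouse. It has at most one, say $k$, and $k$ is neither on the path nor a child of $u_0$.

Delete the hidden parents of $u_0,\dots,u_n$, and give each $u_m$ the rate $\lambda_{u_m}$. If $k$ exists, make three further changes:

- raise the rate of $u_0$ by $\lambda_{u_0k}$;
- add the edge $u_0\to k$ with coefficient $\lambda_{u_0k}/(\lambda_{u_0}+\lambda_{u_0k})$;
- raise $\mu_k$ by the coefficient of $t_k$ that the deleted roots contributed to $N$.

Since $u_0$ has no observed parent, this creates no cycle and changes $F$ only by a constant. Now $j$ is a chain vertex with only observed ancestors. Lemma 2 gives a rival with $j\in An'(i)$, and its hidden vertices are still roots. ∎

### B.5 Proof of Proposition 3

By (1),
$$C_{2,1}=\mu_2+\mu_1\alpha_{12}z_1(1-\alpha_{13}+\alpha_{13}z_3)+\mu_h\alpha_{h2}(1-\alpha_{h3}+\alpha_{h3}z_3).$$
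Write this as $C=c_0+c_1z_1+c_3z_3+c_{13}z_1z_3$. All four coefficients are positive, and
$$c_0c_{13}-c_1c_3=\mu_1\alpha_{12}\Delta.$$

Suppose that $\Delta<0$. Then $C$ is irreducible. By (3), a rival with $2\in An'(1)$ has $g_2'=C/C(\mathbf 1)$. This is the PGF of two counts with covariance $(c_0c_{13}-c_1c_3)/C(\mathbf 1)^2<0$. However, the counts triggered by one event are increasing functions of independent Bernoulli variables, one for each nontrivial path from its vertex. Increasing functions of independent Bernoulli variables have nonnegative covariance [Harris, 1960]. So no such rival exists.

Suppose that $\Delta>0$. Then
$$C=\Big(c_0-\frac{c_1c_3}{c_{13}}\Big)+c_{13}\Big(z_1+\frac{c_3}{c_{13}}\Big)\Big(z_3+\frac{c_1}{c_{13}}\Big),$$
and the first term is positive. Hence $C/C(\mathbf 1)$ is the polynomial $g_2$ of the graph $2\to m\to\{1,3\}$, with $m$ hidden and suitable coefficients in $(0,1)$. Apply Lemma 3 to this graph with $N^\circ=C(\mathbf 1)t_2+F(t_1,0,t_3)$. The result is a rival in which 2 is an ancestor of 1.

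Finally, $\Delta>0$ when $\alpha_{13}>\alpha_{h3}$, and $\Delta<0$ when $\alpha_{13}<\alpha_{h3}$ and $\mu_2$ is small. ∎
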